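# A SHORT PROOF OF STRONG CONVERGENCE OF AN ACCELERATED EXTRAGRADIENT ALGORITHM FOR FIXED POINT, PSEUDOMONOTONE EQUILIBRIUM AND SPLIT NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Kumam, Khan and Ngiamsunthorn gave a strong convergence theorem for an inertial shrinking projection algorithm that solves a fixed point problem, finitely many pseudomonotone equilibrium problems and a split common null point problem simultaneously. We derive their theorem from one descent inequality and one norm limit. The proof is self-contained, involves no weak convergence, and dispenses with two of the four control conditions. The demicontractive operators are assumed to have a common fixed point and to be fixed-point closed, which is less than the original argument uses. The choice of bifunction at each step, unspecified in the original, follows a rule that takes every bifunction into account. Examples show that neither the closedness nor the rule can be omitted.

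**Key Words and Phrases:** Shrinking projection method, inertial extrapolation, pseudomonotone equilibrium problem, demicontractive operator, split common null point problem.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J25.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $C\subseteq\mathcal H_1$ be nonempty, closed and convex. An operator $T:C\to C$ is *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if
$$\|Tx-q\|^2\le\|x-q\|^2+\kappa\|x-Tx\|^2\qquad(x\in C,\ q\in Fix(T)).$$
Following [2], we call $T$ *fixed-point closed* if $z_k\to p$ and $z_k-Tz_k\to0$ imply $Tp=p$. All limits in this paper are norm limits.

Given $\kappa$-demicontractive operators $T_1,T_2,\dots$, a number $\alpha\in[\kappa,1)$ and weights $\lambda_j\in(0,1)$, put $T_j'=\alpha Id+(1-\alpha)T_j$ and
$$Q_{k,k+1}=Id,\qquad Q_{k,j}=\lambda_jT_j'Q_{k,j+1}+(1-\lambda_j)Id\quad(1\le j\le k),\qquad S_k=Q_{k,1}.\tag{1.1}$$
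This is the construction studied by Shimoji and Takahashi [8] for nonexpansive operators. We write
$$Fix(S)=\{x\in C: S_kx\to x\}.$$
This is the fixed point set of $S=\lim_kS_k$ when that pointwise limit exists, but its existence will not be needed.

The second problem is the equilibrium problem for a bifunction $g$, with solution set
$$EP(g)=\{x\in C: g(x,z)\ge0\text{ for all }z\in C\}.$$
For pseudomonotone $g$ it can be treated by the extragradient method of Korpelevich [6], in the form due to Quoc, Muu and Hien [7].

The third is the split common null point problem of Byrne, Censor, Gibali and Reich [3]. For maximal monotone operators $A_1$ on $\mathcal H_1$ and $A_2$ on $\mathcal H_2$, and a bounded linear operator $\hbar:\mathcal H_1\to\mathcal H_2$, its solution set is
$$\Omega=\{x\in\mathcal H_1: 0\in A_1x,\ 0\in A_2(\hbar x)\}.$$

Arfat, Kumam, Khan and Ngiamsunthorn [1, Theorem 3.1] approximate a common solution of these problems by an inertial version of the shrinking projection method of Takahashi, Takeuchi and Kubota [9]. They estimate the residuals one after another, show that weak cluster points are solutions, and recover strong convergence from the Kadec–Klee property.

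It is known that shrinking projections can be shown to converge in norm before the limit is identified. Kimura and Takahashi [5] do this by Mosco convergence, and Bauschke, Chen and Wang [2] by a Cauchy sequence argument, which we borrow. Uba [10] uses the Cauchy argument with bounded inertial parameters. The abstract theorems of [2, 10] assume both a descent property and an implication from vanishing residuals to membership in the solution set. For the algorithm of [1], verifying these is most of the work. We know of no other proof of the theorem of [1]. The shortest route we see through the literature combines [2] or [10] with the lemmas of [3, 7, 8] and a separate limit argument for the equilibrium problems.

We shorten this route in three places.

1. The extragradient estimate is kept with an arbitrary test point. It then gives both the descent and the equilibrium property of the limit, with no subdifferential calculus.
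2. One scalar recursion replaces the theory of the limit operator $S$, namely its existence, the uniform convergence $S_k\to S$ on bounded sets, and the separate determination of its fixed points.
3. All residuals appear in the inequality that is needed anyway to show that the algorithm is well defined. They vanish together in one passage to the limit.

We assume that the $T_j$ are fixed-point closed with a common fixed point, and we specify how the bifunctions are selected. Remark 3.2 compares these hypotheses with those of [1].

## 2. Preliminaries

We use the following textbook facts [4]. A proper lower semicontinuous convex function plus $\frac12\|b-\cdot\|^2$ has a unique minimizer. A maximal monotone operator $A$ has a closed graph, and its resolvents $J_m^A=(Id+mA)^{-1}$, $m>0$, are single-valued and everywhere defined. Finally,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

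If $f$ is convex on a convex set $K$ and $u$ minimizes $\varphi=2f+\|b-\cdot\|^2$ over $K$, then
$$2f(u)+\|b-u\|^2+\|u-z\|^2\le2f(z)+\|b-z\|^2\qquad(z\in K).\tag{2.2}$$
Indeed, (2.1) gives $\varphi(u)\le\varphi(tz+(1-t)u)\le t\varphi(z)+(1-t)\varphi(u)-t(1-t)\|u-z\|^2$ for $0<t<1$. Subtract $\varphi(u)$, divide by $t$ and let $t\downarrow0$. For $f=0$, (2.2) is the usual inequality for the metric projection $u=P_Kb$.

**Assumption 2.1.** The bifunction $g:\mathcal H_1\times C\to\mathbb R$ satisfies:

- (A1) $g(x,y)\ge0$ implies $g(y,x)\le0$, for $x,y\in C$;
- (A2) there are $d_1,d_2\ge0$ such that $g(x,y)+g(y,z)\ge g(x,z)-d_1\|x-y\|^2-d_2\|y-z\|^2$ for $x\in\mathcal H_1$ and $y,z\in C$;
- (A3) $g(\cdot,z)$ is upper semicontinuous on $C$ for each $z\in C$;
- (A4) $g(x,\cdot)$ is convex and subdifferentiable, hence lower semicontinuous, on $C$ for each $x\in\mathcal H_1$.

The first variable ranges over $\mathcal H_1$ because the algorithm evaluates $g$ at inertial points, which may leave $C$. This loses no generality. A bifunction with these properties on $C\times C$ extends by $g(x,\cdot)=g(P_Cx,\cdot)$, and (A2) persists because $\|P_Cx-y\|\le\|x-y\|$ for $y\in C$.

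There is one lemma for each of the three problems. The first is the computation of [7], stopped before the test point is taken to be a solution.

**Lemma 2.2.** *Let $g$ satisfy Assumption 2.1, let $b\in\mathcal H_1$ and $\gamma>0$, and put*
$$u=\arg\min_{z\in C}\{\gamma g(b,z)+\tfrac12\|b-z\|^2\},\qquad v=\arg\min_{z\in C}\{\gamma g(u,z)+\tfrac12\|b-z\|^2\}.$$
*Then, for every $z\in C$,*
$$\|v-z\|^2+(1-2\gamma d_1)\|b-u\|^2+(1-2\gamma d_2)\|u-v\|^2\le\|b-z\|^2+2\gamma g(u,z).\tag{2.3}$$

*Proof.* Two applications of (2.2) give
$$\begin{aligned}2\gamma g(b,u)+\|b-u\|^2+\|u-v\|^2&\le2\gamma g(b,v)+\|b-v\|^2,\\ 2\gamma g(u,v)+\|b-v\|^2+\|v-z\|^2&\le2\gamma g(u,z)+\|b-z\|^2.\end{aligned}$$
Add these and apply (A2) to the triple $(b,u,v)$. □

The second is the standard estimate for the iteration of [3].

**Lemma 2.3.** *For $w\in\mathcal H_1$ and $m,\delta>0$, put $e=\hbar w-J_m^{A_2}\hbar w$, $s=w-\delta\hbar^*e$ and $\xi=J_m^{A_1}s$. Then*
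$$(s-\xi)/m\in A_1\xi,\qquad e/m\in A_2(\hbar w-e),\tag{2.4}$$
*and, for every $q\in\Omega$,*
$$\|\xi-q\|^2+\|s-\xi\|^2+\delta(2-\delta\|\hbar\|^2)\|e\|^2\le\|w-q\|^2.\tag{2.5}$$

*Proof.* The inclusions restate the definition of the resolvents. By monotonicity they give $\langle s-\xi,\xi-q\rangle\ge0$ and $\langle e,\hbar(w-q)\rangle\ge\|e\|^2$. Hence
$$\|\xi-q\|^2+\|s-\xi\|^2\le\|s-q\|^2\le\|w-q\|^2-2\delta\|e\|^2+\delta^2\|\hbar\|^2\|e\|^2.\qquad\square$$

The third passes through the layers of (1.1) one at a time, as in [8], but does not require nonexpansiveness.

**Lemma 2.4.** *Let the $T_j$ be $\kappa$-demicontractive and fixed-point closed, with $F:=\bigcap_jFix(T_j)\ne\emptyset$. Then $Fix(S)=F$, and:*

*(a) $\|S_kx-q\|\le\|x-q\|$ for all $x\in C$, $q\in F$ and $k\ge1$;*

*(b) if $z_k\in C$, $z_k\to p$ and $S_kz_k\to p$, then $p\in F$.*

*Proof.* Fix $q\in F$. By (2.1),
$$\|T_j'x-q\|^2\le\|x-q\|^2-(1-\alpha)(\alpha-\kappa)\|x-T_jx\|^2\le\|x-q\|^2\qquad(x\in C).$$
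Put $\Delta_{k,j}(x)=\|x-q\|^2-\|Q_{k,j}x-q\|^2$. Then $\Delta_{k,k+1}=0$, and (2.1) applied to (1.1) gives
$$\Delta_{k,j}(x)\ge\lambda_j\Delta_{k,j+1}(x)+\lambda_j(1-\lambda_j)\|T_j'Q_{k,j+1}x-x\|^2\qquad(1\le j\le k).\tag{2.6}$$
Thus every $\Delta_{k,j}$ is nonnegative, and the case $j=1$ is (a).

In (b) we have $\Delta_{k,1}(z_k)\to0$. By (2.6) and induction on $j$, for each fixed $j$,
$$\Delta_{k,j+1}(z_k)\to0\quad\text{and}\quad T_j'Q_{k,j+1}z_k\to p\qquad(k\to\infty).$$
By (1.1), $Q_{k,j}z_k\to p$ for every $j$. So, for fixed $j$, the points $a_k=Q_{k,j+1}z_k$ satisfy $a_k\to p$ and $(1-\alpha)(a_k-T_ja_k)=a_k-T_j'a_k\to0$. Hence $T_jp=p$.

Finally, (a) with $x=q$ gives $F\subseteq Fix(S)$, and (b) for constant sequences gives $Fix(S)\subseteq F$. □

## 3. Algorithm and convergence analysis

We work under the following hypotheses.

- (H1) $A_1$ and $A_2$ are maximal monotone on $\mathcal H_1$ and $\mathcal H_2$, respectively.
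- (H2) $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear.
- (H3) $g_1,\dots,g_M$ satisfy Assumption 2.1, with common constants $d_1,d_2$ (take the largest).
- (H4) $S_k$ is given by (1.1), where the $T_j$ are $\kappa$-demicontractive, are fixed-point closed and have a common fixed point.
- (H5) $\Gamma:=\Omega\cap\bigcap_{i=1}^MEP(g_i)\cap Fix(S)\ne\emptyset$.

**Algorithm 1.**

**Initialization.** Take $x_0,x_1\in\mathcal H_1$ and $C_1=\mathcal H_1$. Take $\gamma,\delta>0$ with $2\gamma\max\{d_1,d_2\}<1$ and $\delta\|\hbar\|^2<2$. Take $\alpha_k,\beta_k\in(0,1)$ with $\bar\beta:=\sup_k\beta_k<1$, numbers $m_k>0$, and a bounded real sequence $(\Theta_k)$.

**Step 1.** For $k\ge1$, put
$$\begin{cases}b_k=x_k+\Theta_k(x_k-x_{k-1}),\\ u_k^i=\arg\min\{\gamma g_i(b_k,z)+\frac12\|b_k-z\|^2:z\in C\},\\ v_k^i=\arg\min\{\gamma g_i(u_k^i,z)+\frac12\|b_k-z\|^2:z\in C\},\\ (u_k,v_k)=(u_k^{i_k},v_k^{i_k}),\\ w_k=\alpha_kv_k+(1-\alpha_k)S_kv_k,\\ y_k=\beta_kw_k+(1-\beta_k)J_{m_k}^{A_1}\big(w_k+\delta\hbar^*(J_{m_k}^{A_2}-Id)\hbar w_k\big).\end{cases}$$
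The indices $i_k\in\{1,\dots,M\}$ follow one of two rules. In the *sequential* rule, each index occurs infinitely often. In the *parallel* rule, taken from [11], $i_k$ maximizes $\|v_k^i-b_k\|$.

**Step 2.** Put
$$C_{k+1}=\{z\in C_k:\|y_k-z\|^2\le\|x_k-z\|^2+\Theta_k^2\|x_k-x_{k-1}\|^2+2\Theta_k\langle x_k-z,x_k-x_{k-1}\rangle\}$$
and $x_{k+1}=P_{C_{k+1}}x_1$.

**Theorem 3.1.** *Assume (H1)–(H5) and*

- (C2) $0<a^*\le\alpha_k\le b^*<1$;
- (C4) $\liminf_km_k>0$.

*Then Algorithm 1 is well defined, and $(x_k)$ converges strongly to $P_\Gamma x_1$, the unique point of $\Gamma$ nearest to $x_1$.*

**Remark 3.2.** Theorem 3.1 relates to [1, Theorem 3.1] as follows.

(i) The labels (C2) and (C4) are those of [1]. Its conditions (C1), $\sum_k\Theta_k\|x_k-x_{k-1}\|<\infty$, and (C3), $\liminf_k\beta_k>0$, are not needed. In [1], $\Theta_k\in[0,1)$ and $(\beta_k)$ is nonincreasing in $(0,1)$, so our requirements on these sequences hold. The joint weak continuity of $g_i$ assumed there implies (A3).

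(ii) The argument of [1] takes as given that each $T_j'$ is nonexpansive and that $Fix(S)=\bigcap_jFix(T_j)$. The first property makes $T_j$ continuous, hence fixed-point closed. The second, with (H5), supplies a common fixed point. So (H4) holds in that setting. With demicontractivity alone the statement is false (Example 4.1). The weights $\lambda_j$ are denoted by $\beta_j$ in [1], and we allow but do not require $\lambda_j=\beta_j$.

(iii) The index $i$ is left unspecified in the algorithm of [1]. If $M=1$, or if one pair $(u_k,v_k)$ serves for all $i$, our rules impose nothing. Otherwise some rule is necessary (Example 4.2).

(iv) We have corrected two misprints of [1]: the coefficient $1+\alpha$ in $T_j'$ and the order of the arguments in (A1). Its stopping test is omitted, since the theorem concerns the infinite sequence.

*Proof of Theorem 3.1.* Let $e_k,s_k,\xi_k$ be the points of Lemma 2.3 for $w=w_k$ and $m=m_k$, so that $y_k=\beta_kw_k+(1-\beta_k)\xi_k$. Let $q\in\Gamma$ be arbitrary.

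**Step 1.** *The descent inequality.* Put
$$\varepsilon=\min\{1-2\gamma d_1,\ 1-2\gamma d_2,\ a^*(1-b^*),\ 1-\bar\beta,\ (1-\bar\beta)\delta(2-\delta\|\hbar\|^2)\}>0.$$
By (A1), $g_i(\cdot,q)\le0$ on $C$. So (2.3), Lemma 2.4(a) and (2.5), the last two combined with (2.1), give respectively
$$\begin{aligned}\|v_k-q\|^2&\le\|b_k-q\|^2-\varepsilon\big(\|b_k-u_k\|^2+\|u_k-v_k\|^2\big),\\ \|w_k-q\|^2&\le\|v_k-q\|^2-\varepsilon\|v_k-S_kv_k\|^2,\\ \|y_k-q\|^2&\le\|w_k-q\|^2-\varepsilon\big(\|e_k\|^2+\|s_k-\xi_k\|^2\big).\end{aligned}$$
Their sum is
$$\varepsilon\big(\|b_k-u_k\|^2+\|u_k-v_k\|^2+\|v_k-S_kv_k\|^2+\|e_k\|^2+\|s_k-\xi_k\|^2\big)\le\|b_k-q\|^2-\|y_k-q\|^2.\tag{3.1}$$
The inequality defining $C_{k+1}$ is exactly $\|y_k-z\|^2\le\|b_k-z\|^2$. It describes a closed half-space or the whole space, and $q$ satisfies it by (3.1). By induction, each $C_k$ is closed, convex and contains $\Gamma$, so the algorithm is well defined.

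**Step 2.** *All the iterates have one limit.* Since $x_k=P_{C_k}x_1$, (2.2) gives
$$\|x_k-x_1\|^2+\|x_k-z\|^2\le\|z-x_1\|^2\qquad(z\in C_k).\tag{3.2}$$
Taking $z=q$ and $z=x_n$ with $n\ge k$, we see that $\|x_k-x_1\|^2$ is bounded and nondecreasing, and that
$$\|x_k-x_n\|^2\le\|x_n-x_1\|^2-\|x_k-x_1\|^2.$$
Thus $(x_k)$ is Cauchy, with a limit $p$. Then $b_k\to p$, because $(\Theta_k)$ is bounded. Also $y_k\to p$, because $\|y_k-x_{k+1}\|\le\|b_k-x_{k+1}\|\to0$.

The right side of (3.1) therefore tends to $0$. Hence $e_k\to0$ and, in turn,
$$u_k,\ v_k,\ S_kv_k,\ w_k,\ s_k,\ \xi_k\ \to\ p.$$
In particular, $p\in C$.

**Step 3.** *The limit is $P_\Gamma x_1$.* Lemma 2.4(b) with $z_k=v_k$ gives $p\in Fix(S)$.

By (C4), we may pass to the limit in (2.4). The graphs being closed, we get $0\in A_1p$ and $0\in A_2(\hbar p)$, that is, $p\in\Omega$.

Fix $i$. Under either rule, $\|v_k^i-b_k\|\le\|v_k-b_k\|$ for infinitely many $k$. Along these $k$ we have $v_k^i\to p$, and then $u_k^i\to p$ by (2.3) with $z=q$. For any $z\in C$, (2.3) gives, along the same $k$,
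$$2\gamma g_i(u_k^i,z)\ge\|v_k^i-z\|^2-\|b_k-z\|^2\to0.$$
So $g_i(p,z)\ge0$ by (A3). Thus $p\in\Gamma$.

Finally, (3.2) with $z=q$ gives in the limit $\|p-x_1\|^2+\|p-q\|^2\le\|q-x_1\|^2$. Since $q\in\Gamma$ was arbitrary, $p$ is the unique point of $\Gamma$ nearest to $x_1$. □

**Remark 3.3.** The introduction of [1] also admits the weights $0$ and $1$. These are covered too, given the properties stated there: the $T_j'$ are nonexpansive and $Fix(S)=\bigcap_kFix(S_k)$. Indeed, the proof uses (H4) only through Lemma 2.4(a) and (b), with $Fix(S)$ in place of $F$. Each $S_k$ is now nonexpansive, so (a) is immediate, and (b) follows from $\|S_kp-p\|\le\|p-z_k\|+\|S_kz_k-p\|$.

The choice $A_2=0$ gives the counterpart of [1, Corollary 3.4].

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1 with $A_2=0$, we have $y_k=\beta_kw_k+(1-\beta_k)J_{m_k}^{A_1}w_k$, and $(x_k)$ converges strongly to the point of $A_1^{-1}(0)\cap\bigcap_{i=1}^MEP(g_i)\cap Fix(S)$ nearest to $x_1$.*

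## 4. Examples

In both examples, $\mathcal H_1=\mathcal H_2=C=\mathbb R$, $\hbar=Id$, $A_1=A_2=0$ and $x_0=x_1=2$. The parameters are
$$\kappa=\alpha=\Theta_k=0,\qquad \alpha_k=\beta_k=\lambda_j=\gamma=d_1=d_2=\tfrac12,\qquad m_k=\delta=1.$$
All four control conditions of [1] hold.

**Example 4.1** (closedness cannot be omitted). Let $M=1$, $g_1=0$ and $T_j=T$ for all $j$, where
$$Tx=0\quad(x\le1),\qquad Tx=\tfrac12(x+1)\quad(x>1).$$
Then $Fix(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is $0$-demicontractive. It is not fixed-point closed, as $z_k=1+1/k$ shows. From (1.1),
$$S_kx=\tfrac x2\quad(x\le1),\qquad S_kx=1+\tfrac13(2+4^{-k})(x-1)\quad(x>1).$$
So $S$ exists and $\Gamma=Fix(S)=\{0\}$. If $x_k>1$, then $y_k=\frac12(x_k+S_kx_k)\in(1,x_k)$. By induction, $C_{k+1}=(-\infty,x_{k+1}]$ with $x_{k+1}=\frac12(x_k+y_k)>1$. Hence $(x_k)$ does not converge to a point of $\Gamma$.

**Example 4.2** (a selection rule cannot be omitted). Let $T_j=Id$, $M=2$, $g_1=0$ and $g_2(x,y)=x(y-x)$. Assumption 2.1 holds, since
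$$g_2(x,y)+g_2(y,x)=-(x-y)^2,\qquad g_2(x,y)+g_2(y,z)-g_2(x,z)=(y-x)(z-y).$$
Here $\Gamma=\{0\}$. If $i_k=1$ for all $k$, then $y_k=x_k$, $C_k=\mathbb R$ and $x_k=2$ for all $k$.

## 5. Conclusions

Under (H1)–(H5), (C2), (C4) and either selection rule, the convergence of the algorithm of [1] follows from the single inequality (3.1). That inequality keeps $\Gamma$ inside the sets $C_k$, which makes the projections converge, and this convergence forces every residual in (3.1) to vanish. The proof needs no weak cluster points, demiclosedness principle, Kadec–Klee property, limit operator $S$ or prior knowledge that $\Gamma$ is closed and convex.
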